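# The Shape of the Posterior Rank under Mallows' Model: Log-Concavity and Bayesian Top-k Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the posterior distribution of one alternative's rank under Mallows' model. We prove that, under the uniform prior, it is log-concave at every dispersion whenever the majority margins are strongly transitive, and we determine the equality case. The condition holds for all two-agent profiles, and it is necessary if log-concavity is to survive cloning. With three agents the distribution can have linearly many modes. Our theorem extends Stanley's inequality for linear extensions to soft constraints of varying strength. For strongly transitive profiles, the proof also yields a Markov chain on $m$ alternatives with relaxation time at most $m^3$. It gives a fully polynomial randomized approximation scheme for every rank probability and every Bayesian Top-$k$ loss, however small. Under moderate transitivity the posterior is still easy to sample, but the loss is NP-hard to approximate.

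## 1 INTRODUCTION

A Bayesian approach to rank aggregation reports how uncertain the aggregate ranking is. The uncertainty of greatest interest often concerns a single alternative: where does this candidate, web page, or essay stand in the ground truth? The posterior distribution of its rank answers this question. It also determines the expected Top-$k$ loss, which is the probability that the rank exceeds $k$.

Hughes et al. (2015) studied such losses for Mallows' model (Mallows, 1957). They proved that the expected Top-1 loss is NP-hard to approximate within any constant factor. They also gave an MCMC algorithm with additive error, whose running time bound is exponential in $k_{max}$, the maximum cut of the weighted majority graph.

These results leave the shape of the rank distribution undescribed. The shape matters statistically, because an interval is a poor summary for an alternative that is plausibly near the top or near the bottom, but not in between. It also matters computationally, because small losses are tail probabilities, which posterior samples rarely reveal. We therefore ask:

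*For which profiles is the posterior rank of every alternative log-concave, and can its tails then be computed?*

**Our contributions.** Call a profile *strongly transitive* if, whenever $a$ beats $b$ by a strict majority, $a$ does at least as well as $b$ against every third alternative. We prove that for such profiles every rank distribution is log-concave, at every dispersion. It is strictly log-concave unless the alternative has the same margin against all others (Theorem 2). This follows from an inequality for permutations with pairwise weights (Theorem 1).

Conversely, every other profile loses log-concavity after some alternatives are cloned (Theorem 3). All two-agent profiles are strongly transitive, whereas three agents can produce $(m+3)/4$ modes among $m$ ranks (Proposition 1).

Our proof encodes a ranking by filling its positions from both ends. A local Markov chain on these encodings mixes rapidly under any exponential tilt of the rank (Theorem 5). Together with log-concavity, this gives a fully polynomial randomized approximation scheme (FPRAS) for all rank probabilities and Top-$k$ losses of strongly transitive profiles (Theorem 6). Sampling the posterior is not enough for this. Under the weaker condition of *moderate* transitivity, adjacent transpositions mix rapidly, yet the Top-$k$ loss is NP-hard to approximate (Theorem 4).

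**Related Work and Discussions.** Stanley (1981) deduced from the Alexandrov–Fenchel inequality that the position of an element in a uniformly random linear extension of a poset is log-concave. Chan and Pak (2024) added monotone weights on the elements, and Chan et al. (2023) proved a $q$-analogue for width two. Leake et al. (2025) extended the inequality to the best position in certain subsets. All these results concern linear extensions, so no constraint may be violated. In a Mallows posterior every comparison can be violated, each at its own price. We recover the inequalities of Stanley and of Chan and Pak as the dispersion tends to 0 (Corollary 1).

Our induction is the Bochner method of Shenfeld and van Handel (2019), in the form of the combinatorial atlas of Chan and Pak (2024), who also remove elements from both ends of an order. Our additions are the quadratic forms and reflections suited to soft comparisons, and the local inequalities that they satisfy. The general criterion of Leake et al. (2025) for path complexes appears to lead, in a limit, to the same local conditions, and may offer another route. We give a direct proof, which also provides the equality case and the Markov chain.

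Under the uniform prior, the posterior is the stationary distribution of the biased adjacent transposition chain of Fill (2003). This chain can mix slowly even without majority cycles (Bhakta et al., 2013). Greaves and Zhu (2026) proved Fill's spectral gap conjecture by bounding angles between projections. Their theorem gives *additive* estimates of the loss for our profiles. Our mixing proof applies their method to a different chain, with a signed state space. Related angle criteria appear in Kassabov (2011).

## 2 PRELIMINARIES

Let $\mathcal C$ be a set of $m\ge3$ alternatives. For a finite set $B$, write $\mathcal L(B)$ for its linear orders, with rank 1 at the top. A profile $R$ consists of $n$ votes in $\mathcal L(\mathcal C)$. The *margin* $w(a,b)$ is the number of votes with $a\succ b$ minus the number with $b\succ a$, and $w(a,a)=0$. Every antisymmetric array of even integers is realized by a profile whose size is polynomial in $m$ and the largest entry (McGarvey, 1953).

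In Mallows' model with dispersion $\varphi\in(0,1)$, the likelihood of a ground truth $V$ is proportional to $\varphi$ raised to the number of pairwise disagreements between $V$ and the votes. Put

$$p_{ab}=\frac1{1+\varphi^{w(a,b)}},\qquad \mu(V)=\prod_{a\succ_V b}p_{ab},\qquad \mathrm{cost}(V)=\sum_{b\succ_V a}\max\{w(a,b),0\}.$$

The prior is uniform until Theorem 6, so $\Pr(V|R)\propto\mu(V)\propto\varphi^{\mathrm{cost}(V)}$. Let $q_d(k)$ be the posterior probability that $d$ has rank $k$. The expected *Top-$k$ loss* of $d$ is $\sum_{j>k}q_d(j)$.

**Definition 1.** *A profile is* strongly transitive *if $w(a,b)>0$ implies $w(a,c)\ge w(b,c)$ for all $c$. It is* moderately transitive *if $w(a,b)>0$ and $w(b,c)>0$ imply $w(a,c)\ge\min\{w(a,b),w(b,c)\}$.*

The first property implies the second. Both are versions of classical notions of stochastic transitivity (see, e.g., Shah et al., 2017), in which a tie triggers no requirement. Every two-agent profile is strongly transitive: if $w(a,b)>0$, then both agents prefer $a$ to $b$, so each agent who prefers $b$ to $c$ also prefers $a$ to $c$.

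We will work with more general weights.

**Definition 2.** *Let $B$ be a finite set with numbers $\lambda_a>0$ and $p_{ab}=1-p_{ba}\in(0,1)$. These weights are* admissible *if, for all distinct $a,b,c\in B$,*

*(A1) $p_{ab}p_{bc}p_{ca}+p_{ba}p_{cb}p_{ac}\le 1/4$, and*

*(A2) $(p_{ab}-p_{ba})(\lambda_a-\lambda_b)\ge0$, where this condition is imposed on every pair.*

*For $0\le k\le |B|$, let*

$$N_k(B)=\sum_{V\in\mathcal L(B)}\mu(V)\prod_{a:\ \mathrm{rank}_V(a)\le k}\lambda_a .$$

Admissibility passes to subsets of $B$.

**Lemma 1.** *Moderately transitive profiles satisfy (A1) for every $\varphi$.*

**Proof:** Let $x=2p_{ab}-1$, $y=2p_{bc}-1$, and $z=2p_{ca}-1$. These are values of one odd increasing function at the three margins. The left side of (A1) equals $(1+xy+yz+zx)/4$. If no two of $x,y,z$ have the same strict sign, we are done. Otherwise, after relabeling, $x,y>0$. Then $z\le-\min\{x,y\}$, so $xy+z(x+y)\le0$. □

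**Signed sequences.** A *signed alternative* is an element of $B\times\{+,-\}$. Let $r=|B|$. Let $\Omega(B)$ consist of all sequences $\omega=(\omega_1,\dots,\omega_r)$ with $\omega_i=(a_i,\sigma_i)$ in which every alternative occurs once.

Such a sequence encodes a ranking. In step $i$, we put $a_i$ in the highest free position if $\sigma_i=+$, and in the lowest free position otherwise. For $a\in A\subseteq B$, define

$$g_A(a,+)=\lambda_a\prod_{b\in A-a}p_{ab},\qquad g_A(a,-)=\prod_{b\in A-a}p_{ba},$$

and give $\omega$ the weight $\nu(\omega)=\prod_i g_{\{a_i,\dots,a_r\}}(\omega_i)$. For $x=(a,\sigma)$ and $y=(b,\sigma')$ with $a\neq b$, let

$$P_{xy}=\begin{cases}p_{ab}&\text{if }\sigma=\sigma'=+,\\ p_{ba}&\text{if }\sigma=\sigma'=-,\\ 1/2&\text{if }\sigma\ne\sigma'.\end{cases}$$

The definitions give three facts.

(F1) The sequences with a fixed sign pattern encode each ranking once. If the pattern has $k$ pluses, their total weight is $N_k(B)$.

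(F2) Replacing consecutive entries $x,y$ by $y,x$ multiplies $\nu$ by $P_{yx}/P_{xy}$.

(F3) Changing $\sigma_r$ from $-$ to $+$ multiplies $\nu$ by $\lambda_{a_r}$.

For $i<r$, let $\omega^{(i)}$ be $\omega$ with entries $i$ and $i+1$ exchanged, and set

$$E_if(\omega)=P_{\omega_i\omega_{i+1}}f(\omega)+P_{\omega_{i+1}\omega_i}f(\omega^{(i)}).$$

By (F2), $E_i$ is a conditional expectation, and hence an orthogonal projection in $L^2(\nu)$. An *$i$-block* is a set of six sequences that differ only in the order of entries $i,i+1,i+2$. For unsigned permutations, the following calculation goes back to Fill (2003); see also Greaves and Zhu (2026, Lemma 2.2).

**Lemma 2.** *Assume (A1). On an $i$-block, the restriction $T$ of $E_{i+1}E_i$ to the range of $E_{i+1}$ is self-adjoint, with spectrum in $[0,1/4]\cup\{1\}$.*

**Proof:** Self-adjointness holds because $T$ agrees with $E_{i+1}E_iE_{i+1}$ on this range. Call the three entries $x,y,z$. The range consists of the functions of the first of them. Put $t_x=P_{xy}P_{xz}$, and define $t_y,t_z$ likewise. Then $t_x+t_y+t_z=1-\gamma$, where $\gamma=P_{xy}P_{yz}P_{zx}+P_{yx}P_{zy}P_{xz}$. We have

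$$\begin{aligned}Tf(x)&=P_{yz}\big(P_{xy}f(x)+P_{yx}f(y)\big)+P_{zy}\big(P_{xz}f(x)+P_{zx}f(z)\big)\\&=\gamma f(x)+t_xf(x)+t_yf(y)+t_zf(z).\end{aligned}$$

So the eigenvalues are $1,\gamma,\gamma$. If the three signs agree, then $\gamma\le1/4$ by (A1). Otherwise $\gamma=1/4$. □

We identify symmetric matrices with bilinear forms, and call them *hyperbolic* if they have at most one positive eigenvalue. Limits preserve this property. If $Q$ is hyperbolic and $Q(h,h)>0$, then $Q$ is negative semidefinite on $\{u:Q(u,h)=0\}$. Equivalently,

$$Q(u,h)^2\ge Q(u,u)\,Q(h,h)\quad\text{for all }u.\tag{1}$$

Finally, $\tau(\epsilon)$ denotes the number of steps after which a Markov chain is within total variation distance $\epsilon$ of its stationary distribution $\pi$, from every start. An irreducible reversible chain with nonnegative eigenvalues satisfies (Sinclair, 1992)

$$\tau(\epsilon)\le \mathrm{gap}^{-1}\,(\ln\pi_{min}^{-1}+\ln\epsilon^{-1}).\tag{2}$$

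## 3 LOG-CONCAVITY FOR MALLOWS' MODEL

We first prove the inequality for general weights, and then apply it to the posterior.

**Theorem 1.** *For admissible weights on a set $B$ of size $r$, and any $1\le k\le r-1$,*

$$N_k(B)^2\ge N_{k-1}(B)\,N_{k+1}(B).$$

*Equality holds if and only if $\lambda$ is constant on $B$.*

**Proof:** We will realize the three numbers as values of a hyperbolic form. Let $u$ be a real function on the signed alternatives of $B$, and let $x=(a,\sigma)$. Define a function $u^x$ on the signed alternatives of $B-a$ by

$$u^x(y)=2\big(P_{xy}u(x)+P_{yx}u(y)\big)-u(x).$$

Thus $u^x(y)$ is the reflection of $u(x)$ in the weighted mean of $u(x)$ and $u(y)$. If $x$ and $y$ have opposite signs, then $u^x(y)=u(y)$. If $u$ depends only on the sign, then $u^x=u$.

For a positive vector $\boldsymbol\theta=(\theta_3,\dots,\theta_r)$, let $\nu_{\boldsymbol\theta}(\omega)=\nu(\omega)\prod_{i\ge3:\,\sigma_i=+}\theta_i$, and define

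$$Q_{B,\boldsymbol\theta}(u,v)=\sum_{\omega\in\Omega(B)}\nu_{\boldsymbol\theta}(\omega)\,v(\omega_1)\,u^{\omega_1}(\omega_2).\tag{3}$$

Consider two sequences that begin with $x,y$ and with $y,x$, agree afterwards, and have total weight $W$. By (F2), their contribution to (3) is

$$W\big(2\bar u\bar v-P_{xy}u(x)v(x)-P_{yx}u(y)v(y)\big),\tag{4}$$

where $\bar u=P_{xy}u(x)+P_{yx}u(y)$, and likewise for $\bar v$. Hence the form is symmetric. Its off-diagonal entries are nonnegative, and they are positive when the underlying alternatives differ.

**Lemma 3.** *For admissible weights and $r\ge2$, every $Q_{B,\boldsymbol\theta}$ is hyperbolic.*

**Proof:** We use induction on $r$, writing $Q=Q_{B,\boldsymbol\theta}$.

Let $B=\{a,b\}$. Put $p=p_{ab}$, $p'=p_{ba}$, and $\delta=p-p'$, with labels chosen so that $\delta\ge0$. Let $J(s,t)=2(ps+p't)^2-ps^2-p't^2$. By (4),

$$Q(u,u)=\lambda_a\lambda_bJ(u_{a+},u_{b+})+J(u_{b-},u_{a-})+2\lambda_ap\,u_{a+}u_{b-}+2\lambda_bp'u_{b+}u_{a-}.$$

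Substitute $\sqrt{\lambda_a\lambda_b}\,(u_{a+},u_{b+})=\xi+\zeta$ and $(u_{b-},u_{a-})=\xi-\zeta$, with $\xi,\zeta\in\mathbb R^2$. With $\ell=\sqrt{\lambda_a/\lambda_b}$, we get $Q(u,u)=2\xi^\top M_+\xi+2\zeta^\top M_-\zeta$, where

$$M_\pm=\begin{pmatrix}p(\delta\pm\ell)&2pp'\\2pp'&p'(-\delta\pm\ell^{-1})\end{pmatrix}.$$

Since $4pp'=1-\delta^2$, we have $\det M_\pm=\mp pp'\delta(\ell-\ell^{-1})$. By (A2), $\det M_+\le0\le\det M_-$. So $M_+$ has at most one positive eigenvalue. The lower right entry of $M_-$ is negative, so $M_-$ is negative semidefinite. This settles $r=2$.

Now let $r\ge3$. Let $h$ equal $\theta_3$ on alternatives with sign $+$ and $1$ on those with sign $-$. For $x=(a,\sigma)$, write $g_x=g_B(x)$ and $Q_x=Q_{B-a,(\theta_4,\dots,\theta_r)}$. Deleting the first entry of each sequence in (3), and using $h^y=h$, gives

$$(Qu)(x)=g_x\,Q_x(u^x,h).\tag{5}$$

**Claim 1.** $\sum_xh(x)\,g_x\,Q_x(u^x,u^x)\ge Q(u,u)$.

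**Proof:** Let $\nu^*(\omega)=\nu(\omega)\prod_{i\ge4:\,\sigma_i=+}\theta_i$. The two sides are, respectively,

$$\sum_\omega\nu^*(\omega)\,h(\omega_1)\,u^{\omega_1}(\omega_2)\,(u^{\omega_1})^{\omega_2}(\omega_3)\quad\text{and}\quad\sum_\omega\nu^*(\omega)\,h(\omega_3)\,u(\omega_1)\,u^{\omega_1}(\omega_2).$$

We compare them on each 1-block, where $\nu^*$ is proportional to $\nu$.

*Case 1: the three signs agree.* Then $h$ is a common positive factor, which we drop. Let $f(\omega)=u(\omega_1)$, so that $E_2f=f$. Let $S_i=2E_i-I$, which is an isometry. In the inner product of the block, the two sides are

$$\langle S_1f,S_2S_1f\rangle=2\|(2T-I)f\|^2-\|f\|^2\quad\text{and}\quad\langle f,S_1f\rangle=\langle f,(2T-I)f\rangle .$$

Their difference is $2\langle f,(I-T)(I-4T)f\rangle$, which is nonnegative by Lemma 2.

*Case 2: $x,y$ have one sign and $z$ has the other.* Up to a common factor, an order has weight $P_{xy}$ if $x$ precedes $y$, and $P_{yx}$ otherwise. Table 1 lists the summands for orders of the first kind. The others follow by exchanging $x$ and $y$.

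| order | left side | right side |
|---|---|---|
| $x,y,z$ | $h(x)\,u^x(y)\,u(z)$ | $h(z)\,u(x)\,u^x(y)$ |
| $x,z,y$ | $h(x)\,u(z)\,u^x(y)$ | $h(y)\,u(x)\,u(z)$ |
| $z,x,y$ | $h(z)\,u(x)\,u^x(y)$ | $h(y)\,u(z)\,u(x)$ |

Table 1: Summands in Case 2.

The terms with $h(z)$ cancel, and $h(x)=h(y)$. The difference of the two sides is therefore

$$2h(x)u(z)\big(P_{xy}u^x(y)+P_{yx}u^y(x)-\bar u\big).$$

This vanishes, because $u^x(y)=2\bar u-u(x)$ and $u^y(x)=2\bar u-u(y)$. □

Let $D$ be the diagonal matrix with entries $(Qh)(x)/h(x)=g_xQ_x(h,h)/h(x)>0$. The matrix $A=D^{-1}Q$ is self-adjoint for $\langle u,v\rangle_D=u^\top Dv$, and $Ah=h$. By induction, each $Q_x$ satisfies (1). Combining this with (5) and Claim 1 gives

$$\langle Au,Au\rangle_D=\sum_xh(x)g_x\frac{Q_x(u^x,h)^2}{Q_x(h,h)}\ge\sum_xh(x)g_xQ_x(u^x,u^x)\ge\langle u,Au\rangle_D .$$

Hence every eigenvalue $\alpha$ of $A$ satisfies $\alpha^2\ge\alpha$.

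For large $c$, the matrix $A+cI$ is nonnegative and irreducible, and has the positive eigenvector $h$. By the Perron–Frobenius theorem, 1 is the largest eigenvalue of $A$ and is simple. All other eigenvalues are thus at most 0. Since $Q$ and $A$ have equally many positive eigenvalues, $Q$ is hyperbolic. □

We return to the theorem. Set the first $k-1$ coordinates of $\boldsymbol\theta$ to $t$ and the others to $1/t$. As $t\to\infty$, the form $t^{1-k}Q_{B,\boldsymbol\theta}$ tends to a hyperbolic form $Q$. It is the sum (3), with weights $\nu$, over the sequences whose signs $\sigma_3,\dots,\sigma_r$ are $k-1$ pluses followed by minuses. Let $\mathbf 1_\pm$ be the indicators of the two signs. By (F1),

$$Q(\mathbf 1_+,\mathbf 1_+)=N_{k+1}(B),\quad Q(\mathbf 1_+,\mathbf 1_-)=N_k(B),\quad Q(\mathbf 1_-,\mathbf 1_-)=N_{k-1}(B).$$

The inequality now follows from (1).

If $\lambda$ is constant, then $N_k(B)$ is geometric in $k$ and equality holds. Conversely, suppose that $N_{k+1}(B)=\rho N_k(B)$ and $N_k(B)=\rho N_{k-1}(B)$. We show by induction on $r$ that $\lambda\equiv\rho$.

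The vector $u=\mathbf 1_+-\rho\mathbf 1_-$ satisfies $Q(u,\mathbf 1_-)=Q(u,u)=0$. Because $Q$ is semidefinite on the $Q$-orthogonal complement of $\mathbf 1_-$, this forces $Qu=0$. By (F1), this says that

$$N_k(B-a)=\rho N_{k-1}(B-a)\quad\text{for all }a\in B.\tag{6}$$

For $r=2$, (6) reads $\lambda_a=\rho$. For $r\ge3$ there are two cases.

(i) Suppose $k\le r-2$. Then (6) and the inequality for $B-a$ give $N_{k+1}(B-a)\le\rho N_k(B-a)$. We also have $N_j(B)=\sum_ag_B(a,-)N_j(B-a)$ for $j=k,k+1$. Hence all these inequalities are equalities.

(ii) Suppose $k=r-1$. Then (6) and the inequality for $B-a$ give $N_{k-1}(B-a)\ge\rho N_{k-2}(B-a)$. We also have $N_j(B)=\sum_ag_B(a,+)N_{j-1}(B-a)$ for $j=k-1,k$. Again all these inequalities are equalities.

In both cases, induction gives $\lambda\equiv\rho$ on every $B-a$, and hence on $B$. □

**Theorem 2.** *Let $R$ be strongly transitive; for example, let $R$ be any two-agent profile. For every $\varphi\in(0,1)$, $d\in\mathcal C$, and $1<k<m$,*

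$$q_d(k)^2\ge q_d(k-1)\,q_d(k+1).$$

*Equality holds if and only if $w(a,d)$ is the same for all $a\ne d$.*

**Proof:** Let $B=\mathcal C-d$ and $\lambda_a=p_{ad}/p_{da}=\varphi^{-w(a,d)}$. Inserting $d$ into a ranking of $B$ multiplies $\mu$ by the constant $\prod_ap_{da}$, and by $\lambda_a$ for each $a$ above $d$. Therefore

$$q_d(k+1)\propto N_k(B).\tag{7}$$

Lemma 1 gives (A1). If $p_{ab}>p_{ba}$, then $w(a,b)>0$, so $w(a,d)\ge w(b,d)$. This is (A2), and Theorem 1 applies. □

In particular, $q_d$ is unimodal, and every set $\{k:q_d(k)\ge c\}$ is an interval. Theorem 1 also has the following consequence for posets.

**Corollary 1.** *Let $>$ be a partial order on $\mathcal C$, and let $\mathrm{inv}(V)$ count the pairs with $a>b$ and $b\succ_Va$. Let $\psi>0$ satisfy $\psi(a)\ge\psi(b)$ whenever $a>b$. For every $d\in\mathcal C$ and $t\in[0,1]$, the following sequence is log-concave in $k$:*

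$$\sum_{V\in\mathcal L(\mathcal C):\ \mathrm{rank}_V(d)=k}t^{\mathrm{inv}(V)}\prod_{a\succ_Vd}\psi(a).$$

**Proof:** Let $w(a,b)=2$ when $a>b$, and let incomparable pairs be tied. These margins are strongly transitive. For $0<t<1$, take $\varphi=\sqrt t$ and apply Theorem 1 on $\mathcal C-d$ with $\lambda_a=\psi(a)\varphi^{-w(a,d)}$. The endpoints follow by continuity. □

**Remarks:** At $t=0$, Corollary 1 is the weighted inequality of Chan and Pak (2024). If moreover $\psi\equiv1$, it is Stanley's inequality.

We next show that strong transitivity is the exact condition once alternatives may be duplicated. A *cloning* of $R$ replaces each alternative by one or more numbered copies, and each vote by two votes. In both votes, the copies of an alternative take its place consecutively, in increasing order in one vote and in decreasing order in the other. Copies of one alternative are then tied, and copies of $a$ and $b$ have margin $2w(a,b)$.

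**Theorem 3.** *Fix any $\varphi\in(0,1)$. A profile $R$ is strongly transitive if and only if every rank distribution in every cloning of $R$ is log-concave.*

**Proof:** Cloning preserves strong transitivity, so Theorem 2 gives one direction.

For the other, suppose that $w(a,b)>0$ and $w(a,d)<w(b,d)$. Then $d\notin\{a,b\}$. Take $t$ copies each of $a$ and $b$, and one copy of every other alternative. Define $B$, $\lambda$, and $N_k=N_k(B)$ for this cloning as in (7). Let $\alpha<\beta$ be the values of $\lambda$ on the copies of $a$ and $b$, respectively. Implied constants below may depend on $R$ and $\varphi$, but not on $t$.

Only $m-3$ elements of $B$ are not copies of $a$ or $b$, so $N_{2t}=\Theta(\alpha^t\beta^tN_0)$. Draw a ranking of $B$ with probability proportional to $\mu$. Among the highest $t$ of the $2t$ copies of $a$ and $b$, let $X$ be the number of copies of $b$. Then

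$$N_t\le O(\alpha^tN_0)\cdot \mathbb E\big[(\beta/\alpha)^X\big].$$

When $X=j$, exchange these $j$ copies of $b$, in order, with the $j$ copies of $a$ among the lowest $t$ copies. This map is at most $t^{2j}$-to-one. It repairs all reversed pairs consisting of a copy of $a$ and a copy of $b$. There are at least $j^2$ such pairs, each of margin at least 2. The map also changes at most $2jm$ comparisons with other alternatives, each of margin at most $2n$ in absolute value. Therefore

$$\Pr(X=j)\le t^{2j}\varphi^{2j^2-4nmj}.$$

Summing over $j$ gives $\mathbb E[(\beta/\alpha)^X]\le e^{O(\ln^2t)}$. Hence $N_t^2/(N_0N_{2t})\le(\alpha/\beta)^te^{O(\ln^2t)}$, which tends to 0. For a positive log-concave sequence this ratio is at least 1. □

A third agent can destroy even unimodality.

**Proposition 1.** *For every $m=4t+1$ with $t\ge1$, there are a three-agent profile and an alternative $d$ such that $q_d$ tends to the uniform distribution on $\{1,5,\dots,4t+1\}$ as $\varphi\to0$.*

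**Proof:** Let $U$ be the concatenation of the orders $x_i\succ x_i'\succ y_i\succ y_i'$ for $i=1,\dots,t$. Let $X$ be its restriction to the $x_i,x_i'$, and $Y$ its restriction to the $y_i,y_i'$. The votes are $[d\succ U]$, $[U\succ d]$, and $[Y\succ d\succ X]$. The majority graph agrees with $U$, and has edges of margin 1 from $Y$ to $d$ and from $d$ to $X$.

The pairs $(x_i,y_i)$ and $(x_i',y_i')$ form $2t$ edge-disjoint directed triangles with $d$. So do the pairs $(x_i,y_i')$ and $(x_i',y_i)$. Every ranking therefore costs at least $2t$. A ranking of cost $2t$ can reverse only edges common to both families. These edges are incident to $d$, so the ranking agrees with $U$.

Inserting $d$ into $U$ after $j$ alternatives costs $2t$, $2t+1$, $2t+2$, or $2t+1$ when $j\equiv0,1,2,3\pmod4$, respectively. As $\varphi\to0$, the posterior becomes uniform on the rankings of minimum cost. □

## 4 MARKOV CHAIN FOR TOP-k LOSSES

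We begin by showing that rapid mixing for the posterior does not give relative approximations. Consider the chain that picks a uniformly random adjacent pair $a\succ b$ and swaps it with probability $p_{ba}$. Greaves and Zhu (2026, Theorem 1.1) prove that, under (A1), its spectral gap is at least $(1-\cos(\pi/m))/(m-1)$. By Lemma 1, the posterior of every moderately transitive profile can thus be sampled efficiently.

**Theorem 4.** *Fix $\varphi\in(0,1)$. Given a moderately transitive profile, an alternative $d$, and an integer $k$, it is* NP*-hard to approximate the expected Top-$k$ loss of $d$ within any constant factor.*

**Proof:** We reduce from CLIQUE, using the usual precedence constraints between vertices and edges. Let $G$ be a graph with at least $t\ge2$ vertices and at least $\binom t2$ edges. The $m$ alternatives are the vertices, the edges, and $d$. Put $k=t+\binom t2$, and choose an even $s=O(m\ln m)$ with $\varphi^s\le2^{-m}(m!)^{-2}$. For vertices $v$ and edges $e$, let

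$$w(d,v)=s(m+1),\qquad w(d,e)=sm,\qquad w(v,e)=sm\ \text{ if }v\in e.$$

All other pairs are tied. The only majority paths of length two have the form $d\to v\to e$, so the profile is moderately transitive.

We claim that $G$ has a $t$-clique if and only if some ranking with $\mathrm{rank}(d)>k$ costs at most $s(km+t)$. Given a clique, list its vertices, its edges, $d$, the other vertices, and the other edges. This ranking costs exactly $s(km+t)$.

Conversely, take a ranking with $\mathrm{rank}(d)>k$ and at most this cost. Since $t<m$, exactly $k$ alternatives lie above $d$, and no edge lies above one of its endpoints. Moreover, the number $j$ of vertices above $d$ is at most $t$. Thus $j+\binom j2\ge k$, which forces $j=t$ and a clique.

Some ranking has cost 0, so $1\le\sum_V\varphi^{\mathrm{cost}(V)}\le m!$. The loss is therefore at least $\varphi^{s(km+t)}/m!$ if a clique exists, and at most $m!\,\varphi^{s(km+t+1)}$ otherwise. These bounds differ by a factor of at least $2^m$. □

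For strongly transitive profiles, we can sample from tilted distributions under which any given rank is typical. Fix $d$, let $B=\mathcal C-d$ and $r=m-1$, and put $\lambda_a=\varphi^{-w(a,d)}$. For $\omega\in\Omega(B)$, let $K(\omega)$ be the number of pluses. Let $V(\omega)$ be the encoded ranking with $d$ inserted at rank $K(\omega)+1$. For $\theta>0$, define

$$\pi_\theta(\omega)\propto\nu(\omega)\,\theta^{K(\omega)}\propto\mu(V(\omega))\,\theta^{K(\omega)}.$$

**Algorithm 1** Markov chain $\mathfrak M_\theta$ on signed sequences.

1: **Inputs:** $R$, $\varphi$, $d$, $\theta$, an initial $\omega\in\Omega(B)$, and a number of steps $N$.
2: **repeat** $N$ times
3: &emsp; Draw $i$ uniformly from $\{1,\dots,r\}$.
4: &emsp; If $i<r$, exchange $\omega_i$ and $\omega_{i+1}$ with probability $P_{\omega_{i+1}\omega_i}$.
5: &emsp; If $i=r$, set $\sigma_r=+$ with probability $\theta\lambda_{a_r}/(1+\theta\lambda_{a_r})$, and set $\sigma_r=-$ otherwise.
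6: **return** $\omega$.

**Theorem 5.** *For every strongly transitive profile and every $\theta>0$, the chain $\mathfrak M_\theta$ has stationary distribution $\pi_\theta$ and spectral gap at least $(1-\cos\frac{\pi}{2r})/r\ge r^{-3}$. Its mixing time satisfies*

$$\tau(\epsilon)\le m^3\big(nm^2\ln\varphi^{-1}+m|\ln\theta|+m\ln(2m)+\ln\epsilon^{-1}\big).$$

**Proof:** The tilt replaces $\lambda$ by $\theta\lambda$, which preserves admissibility. Let $E_r$ be the operator of line 5. By (F2) and (F3), the operators $E_1,\dots,E_r$ are orthogonal projections in $L^2(\pi_\theta)$. The transition operator is their average, so the chain is reversible and has nonnegative eigenvalues. It is irreducible because entries can be permuted freely, and any entry can change sign at the last position.

We use the following form of Lemma 2.4 of Greaves and Zhu (2026).

**Lemma 4.** *Let $E,F$ be orthogonal projections, and let $0\le c<1$. Suppose that $FE$, restricted to the range of $F$, has no eigenvalue in $(c^2,1)$. Then, for all $f$,*

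$$\langle(I-E)f,(I-F)f\rangle\ge-c\,\|(I-E)f\|\,\|(I-F)f\|.$$

**Proof:** By Jordan's decomposition, the space is an orthogonal sum of lines and planes that are invariant under $E$ and $F$. On a line, the inner product is nonnegative. On a plane, $E$ and $F$ project onto two distinct lines, and the squared cosine of their angle is one of the stated eigenvalues. The operators $I-E$ and $I-F$ project onto the perpendicular lines, which meet at the same angle. So the inequality holds on each summand, and Cauchy–Schwarz finishes the proof. □

Put $\Delta_i=I-E_i$. We bound $\langle\Delta_if,\Delta_jf\rangle$ for $i<j$ in three cases.

(i) If $j\ge i+2$, the two updates involve disjoint entries and commute. Hence $\langle\Delta_if,\Delta_jf\rangle\ge0$.

(ii) If $j=i+1<r$, Lemma 2 allows us to apply Lemma 4 with $c=1/2$.

(iii) If $(i,j)=(r-1,r)$, fix the first $r-2$ entries. The eight remaining states are weighted like the signed sequences on two alternatives. The range of $E_r$ consists of the functions $f=u(\omega_{r-1})$. Let $T$ be the restriction of $E_rE_{r-1}$ to this range. Then $\langle f,(2T-I)f\rangle$ is a positive multiple of the form (3) on two alternatives. By Lemma 3, $2T-I$ has at most one positive eigenvalue, and the constant function accounts for it. All other eigenvalues of $T$ are at most $1/2$, so Lemma 4 applies with $c=1/\sqrt2$.

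Let $\Gamma$ be the symmetric tridiagonal $r\times r$ matrix with diagonal entries 1 and off-diagonal entries $-1/2,\dots,-1/2,-1/\sqrt2$. This is the cosine matrix of the group of signed permutations. The positive vector

$$\Big(\sin\tfrac{\pi}{2r},\ \sin\tfrac{2\pi}{2r},\ \dots,\ \sin\tfrac{(r-1)\pi}{2r},\ \tfrac1{\sqrt2}\Big)$$

is an eigenvector with eigenvalue $\kappa=1-\cos\frac\pi{2r}=2\sin^2\frac{\pi}{4r}\ge r^{-2}$. By the Perron–Frobenius theorem for $I-\Gamma$, this is the least eigenvalue of $\Gamma$. With $H=\sum_i\Delta_i$, we obtain

$$\|Hf\|^2\ge\sum_{i,j}\Gamma_{ij}\|\Delta_if\|\|\Delta_jf\|\ge\kappa\sum_i\|\Delta_if\|^2=\kappa\langle f,Hf\rangle.$$

So every nonzero eigenvalue of $H$ is at least $\kappa$. The transition operator is $I-H/r$, which gives the gap.

There are at most $(2m)^m$ states, and their probabilities differ by a factor of at most $\varphi^{-nm^2}e^{m|\ln\theta|}$. The mixing time bound follows from (2). □

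We now allow non-uniform priors. Assume that the prior is proportional to an efficiently computable function $F:\mathcal L(\mathcal C)\to[1/d_{max},1]$, and let $q_d$ refer to the resulting posterior. The definitions of $N_k$ and $\pi_\theta$ are unchanged. Put

$$c_k(\theta)=\mathbb E_{\omega\sim\pi_\theta}\big[F(V(\omega))\,\mathbf 1\{K(\omega)=k\}\big].$$

A ranking with $d$ at rank $k+1$ has $\binom rk$ encodings. Hence, for every $\theta$,

$$\frac{q_d(k+2)}{q_d(k+1)}=\frac{k+1}{(r-k)\,\theta}\cdot\frac{c_{k+1}(\theta)}{c_k(\theta)}.\tag{8}$$

Let $\mathcal G$ be the shortest list of consecutive integer powers of $1+1/m$ whose range covers $[\varphi^n/m,\ m\varphi^{-n}]$. Its size is $O(m(n\ln\varphi^{-1}+\ln m))$.

**Algorithm 2** Estimating the rank distribution.

1: **Inputs:** $R$, $\varphi$, $d$, $F$, $d_{max}$, and $\epsilon,\delta\in(0,1)$.
2: Let $\beta=1/(3md_{max})$ and $\eta=\epsilon\beta/(16m)$.
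3: For each $\theta\in\mathcal G$, make $\lceil2\eta^{-2}\ln(2m|\mathcal G|/\delta)\rceil$ independent runs of $\mathfrak M_\theta$, each to total variation distance $\eta/2$. Let $\hat c_k(\theta)$ be the empirical estimate of $c_k(\theta)$.
4: For each $0\le k<r$, choose $\theta\in\mathcal G$ maximizing $\min\{\hat c_k(\theta),\hat c_{k+1}(\theta)\}$, and use it to estimate the ratio (8).
5: **return** the probability distribution $\hat q_d$ with these successive ratios.

**Theorem 6.** *Let $R$ be strongly transitive. With probability at least $1-\delta$, Algorithm 2 returns $\hat q_d$ satisfying $e^{-\epsilon}\le\hat q_d(k)/q_d(k)\le e^\epsilon$ for all $k$. It therefore approximates every expected Top-$k$ loss within the same factor. The number of operations is polynomial in $m$, $n$, $\ln\varphi^{-1}$, $d_{max}$, $\epsilon^{-1}$, and $\ln\delta^{-1}$.*

**Proof:** We first show that every $k<r$ has a good tilt. By Theorem 1, the sequence $b_j=\binom rjN_j(B)$ is log-concave. For $\theta^*=b_k/b_{k+1}$, both $k$ and $k+1$ are therefore modes of $K$ under $\pi_{\theta^*}$. Each has probability at least $1/m$.

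The ratio $N_{k+1}(B)/N_k(B)$ is a weighted average of the $\lambda_a$, so $\theta^*\in[\varphi^n/m,\ m\varphi^{-n}]$. Take $\theta\in\mathcal G$ with $\theta^*\le\theta\le(1+1/m)\theta^*$. Passing from $\theta^*$ to $\theta$ multiplies each weight by a number in $[1,e]$. Hence $c_k(\theta),c_{k+1}(\theta)\ge\beta$.

Each estimate in line 3 has bias at most $\eta/2$. By Hoeffding's inequality and a union bound, all estimates have additive error at most $\eta$ with probability at least $1-\delta$. Assume that this happens.

At the tilt chosen in line 4, both true values are at least $\beta-2\eta\ge\beta/2$. Their estimates thus have relative error at most $\epsilon/(8m)$, and logarithmic error at most $\epsilon/(4m)$. Each ratio (8) has logarithmic error at most $\epsilon/(2m)$, so each product of successive ratios has logarithmic error at most $\epsilon/2$. Normalization at most doubles this error. The running time follows from Theorem 5. □

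**Remarks:** Theorem 6 tolerates departures from strong transitivity. Suppose that the margins differ from those of a given strongly transitive profile by a total of $\Delta$, summed in absolute value over unordered pairs. The difference can be absorbed into $F$, which multiplies $d_{max}$ by at most $\varphi^{-\Delta}$. Comparison with the profile in which all pairs are tied gives $\Delta\le2k_{max}$. So for Top-$k$ losses we also obtain relative error throughout the regime in which the bound of Hughes et al. (2015) is polynomial.

Exact computation is #P-hard already for two agents, when $\varphi$ is part of the input. As $\varphi\to0$, the posterior becomes uniform on the linear extensions of the intersection of the two votes. The limit of $q_d(1)$ is a fraction with denominator at most $m!$, so it can be recovered from a value of $\varphi$ with polynomially many bits. Deleting maximal elements one at a time then counts the linear extensions of a two-dimensional poset, which is #P-complete (Dittmer and Pak, 2020).

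## 5 SUMMARY AND FUTURE WORK

Strong transitivity characterizes the profiles whose posterior ranks are log-concave under all clonings. It also permits relative approximation of Bayesian Top-$k$ losses, which is NP-hard under moderate transitivity. Several questions remain. Are posterior ranks unimodal for all moderately transitive profiles, or at least for single-peaked ones? Does the difference between the ranks of two alternatives satisfy an analogue of the inequality of Kahn and Saks (1984)? How close are real election profiles to strongly transitive ones, and how well does the signed chain perform on them?
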